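# A Nearly Square-Root Iteration Lower Bound for Two-Stage Stochastic Programs under Decomposition with Polynomial-Size Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehrotra and Özevin [12] solved two-stage stochastic convex quadratic programs by an interior point method whose first stage sees only sums of scenario gradients and Hessians. In this paper we bound from below the iterations of every method in which two processors hold the scenarios and exchange polynomially many bits per iteration. Local computation and randomization are unrestricted. Let $n$ be the first stage dimension, and fix $\delta>0$ and $C\ge1$. With messages of $n^C$ bits, $n^{1/2-\delta}$ iterations are necessary in the worst case. This holds for simple recourse, small integer data, polynomially many scenarios and inverse polynomial accuracy; the last two polynomials depend on $C$ and $\delta$. The exponent $1/2$ is best possible. The same bound holds for the number of passes needed to solve a polynomially conditioned linear program in $n$ variables with $n^C$ bits of memory.

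## 1. Introduction

We consider the two-stage stochastic convex quadratic program

$$\min_{x\in[0,1]^n}\ \eta(x):=\tfrac12x^TGx+c^Tx+\sum_{i=1}^K\pi_i\rho_i(x),\tag{1.1}$$

where

$$\rho_i(x):=\min\{\tfrac12y^TH_iy+d_i^Ty:\ W_iy=h_i-T_ix,\ y\in\mathbb R^m_+\}.\tag{1.2}$$

The $\pi_i$ are the scenario probabilities, and $G$ and the $H_i$ are positive semidefinite.

The model goes back to Rockafellar and Wets [17]. Zhao [20] gave a decomposition based interior point method for the linear case, and Mehrotra and Özevin [12] gave one for the quadratic case. The analysis in [12] yields $O(\sqrt{n+mK})$ Newton steps per digit of accuracy, each using $O(n^2)$ numbers summed over the scenarios. That paper also proposes to exploit decomposition by sampling scenarios, adding them adaptively, and distributing them over processors. This raises the question of how few iterations any such method can take.

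For linear programs with $n$ variables and $K$ inequalities, Lee and Sidford [9] reduced the count to $\sqrt n$ per digit, up to logarithmic factors. Liu et al. [11] obtained the same number of passes over the constraints while storing $\tilde O(n^2)$ numbers. The exponent $1/2$ has been improved only for special problems; see Liu, Sidford and Tu [10] for a recent account.

In this paper we show that, with polynomial-size messages, it cannot be improved in general. For fixed $C$ and $\delta$, a method with messages of $n^C$ bits needs

$$n^{-\delta}\sqrt{n\ln(1/\epsilon)}$$

iterations in the worst case, for every accuracy $\epsilon$ between $2^{-n}$ and a sufficiently small inverse polynomial (Theorem 4.1). For linear programming we obtain $n^{1/2-\delta}$ with polynomially many constraints, and $n^{1/2-o(1)}$ with quasi-polynomially many (Theorem 4.2). No complexity hypothesis is used. The bounds apply to any choice of barrier, scenario weights, higher order corrections or sampling rule that fits the model of Section 2. The number of scenarios in our examples is much larger than the message length, as it must be.

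Earlier lower bounds are of three kinds.

- Some concern particular families of interior point methods, as in Todd and Ye [18] and Allamigeon, Gaubert and Vandame [1].
- Others restrict access to the objective. Nemirovski [13] and Bubeck et al. [5] proved bounds of order $n^{1/3}$ and $n^{1/2}$, up to logarithms, for parallel queries to a local oracle. Arjevani and Shamir [2] bounded the rounds of distributed methods whose iterates obey a span condition. These arguments do not cover a method that reads the scenario data and may send any function of them.
- The closest work allows arbitrary messages. Guha and McGregor [7] and Assadi, Karpov and Zhang [4] proved pass lower bounds for linear programs in fixed dimension; these are at most logarithmic in $K$. Assadi, Chen and Khanna [3] proved polynomial pass bounds for exact weighted minimum $s$–$t$ cuts, but for subquadratic memory, which cannot hold a Hessian. Vempala, Wang and Woodruff [19] bounded total communication.

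To our knowledge, no bound approaching $\sqrt n$ was known for arbitrary messages of polynomial size.

The proof is a reduction from pointer chasing, for which we use the argument of Nisan and Wigderson [16]. The difficulty is to encode a chain of $p$ pointers by linear inequalities in about $p^2$ variables, so that small violations do not grow exponentially along the chain. Representing pointers by nearly orthogonal vectors, in the spirit of [13], costs about $p^3$ variables. The new ingredient is a nested arrangement of such vectors that saves almost a factor of $p$. The vectors themselves come from the polynomial construction of Kautz and Singleton [8].

Section 2 defines the model. Section 3 constructs the hard problems and proves their stability. Section 4 states the iteration bounds, and Section 5 proves them.

We write $t_+:=\max\{t,0\}$, and $\mathbb F_q$ for the field with $q$ elements. Entropy and mutual information use natural logarithms.

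## 2. Problem Formulation and Assumptions

The scenarios are divided between two processors in a way prescribed by the instance. Both know the first stage data and $K$. A *decomposition method with message length $S$* is any procedure satisfying the following assumptions.

**A1** Each processor sees all data of its own scenarios and has unlimited memory and computing power. The processors may share random bits.

**A2** In one iteration, processor 1 sends $S$ bits to processor 2, which replies with $S$ bits. There is no other communication. After the last iteration processor 1 gives the output.

Iterations are counted in the worst case. The model includes two important classes.

*Aggregating methods.* Here each scenario may keep private variables, such as multipliers and weights. A master broadcasts vectors and receives sums, maxima or samples over the scenarios. If each such exchange involves polynomially many bits in $n$, it costs $O(1)$ iterations with polynomial $S$. Finite precision implementations of [12, 20] are of this form. So is the assembly of the normal equations in an interior point method.

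*Streaming methods.* An algorithm that makes $R$ passes over the scenarios with $S$ bits of memory gives a method with $R$ iterations. We list the scenarios of processor 1 first and use the memory contents as messages.

Our hard instances have $G=0$, $c=0$, $\pi_i=1/K$, and the same simple recourse in every scenario:

$$W_i=(-1,\ 1),\qquad H_i=\operatorname{diag}(1,0),\qquad d_i=0.$$

Thus $T_i$ is a row vector, and (1.1) becomes

$$\min_{x\in[0,1]^n}\ \eta(x)=\frac1{2K}\sum_{i=1}^K(T_ix-h_i)_+^2.\tag{2.1}$$

The rows held by each processor can also be merged into one large scenario. The lower bound then applies, with two scenarios, to methods that communicate with each scenario separately, such as multicut Benders decomposition and progressive hedging.

## 3. The Stability Property of a Family of Linear Systems

### 3.1 Construction of $T$ and $h$

Fix positive integers $n,\ell,\tau,b,D$ and a power of two $q$ such that

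$$b(\tau+1)\le D\le q,\qquad 16(4D)^{2\tau+2}\,\ell\,q^{2\tau+2}\le n.\tag{3.1}$$

Let $r$ be the least power of two with $r\ge q(4D)^{\tau+1}$, and put $\lambda:=2D/r$. Then

$$q\lambda(4D)^\tau\le\tfrac12,\qquad 4\ell q^{2\tau}r^2\le n.\tag{3.2}$$

**The chain.** Take $\ell$ complete $q$-ary trees of height $\tau$. The children of a node $v$ are written $vj$, $j\in\mathbb F_q$, and its depth is $s(v)\in\{0,\dots,\tau\}$. List all nodes as $v_1,\dots,v_p$, one tree after another, each in preorder. Every subtree then occupies an interval of the list, beginning with its root. We have $\ell q^\tau\le p\le n$.

Let $\mathcal L:=\mathbb F_q^b$ be the set of *labels*, and let $B:=q^b$. Fix $a_1\in\mathcal L$ and a map $\chi:\mathcal L\to\{0,1\}$ that takes each value equally often. An instance is specified by functions $f_1,\dots,f_p:\mathcal L\to\mathcal L$. They define

$$a_{k+1}:=f_k(a_k)\quad(k=1,\dots,p),\qquad \chi^*:=\chi(a_{p+1}).$$

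We attach the label $a_k$ to the node $v_k$.

**Addresses.** An *address* at a node of depth $s$ is any $\alpha=(\alpha_0,\dots,\alpha_s)\in\mathcal L^{s+1}$. The *true address* $\alpha^*(v)$ lists the labels on the path from the root to $v$. For $k<p$ and an address $\alpha$ at $v_k$, define an address at $v_{k+1}$ by

$$N_k(\alpha):=(\alpha_0,\dots,\alpha_{s'-1},f_k(\alpha_s)),\qquad s=s(v_k),\quad s'=s(v_{k+1}).$$

In preorder, the proper ancestors of $v_{k+1}$ are the first $s'$ nodes on the path to $v_k$. Hence

$$N_k(\alpha^*(v_k))=\alpha^*(v_{k+1}).\tag{3.3}$$

An address consists of at most $D$ elements of $\mathbb F_q$. Let $P_\alpha$ be the polynomial over $\mathbb F_q$ with these coefficients. Applying a fixed injection $\mathbb F_q\to\mathbb F_r$ to the coefficients gives a polynomial $Q_\alpha$ over $\mathbb F_r$. Both have degree less than $D$. So for distinct addresses $\alpha,\alpha'$ of equal length, $P_\alpha$ and $P_{\alpha'}$ agree at fewer than $D$ points, and so do $Q_\alpha$ and $Q_{\alpha'}$.

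**Cells.** Suppose $v$ is reached from its root through the child indices $j_1,\dots,j_s$. The *cell* of $\alpha$ at $v$ is

$$\gamma(v,\alpha):=\big(P_{(\alpha_0)}(j_1),\,P_{(\alpha_0,\alpha_1)}(j_2),\dots,P_{(\alpha_0,\dots,\alpha_{s-1})}(j_s)\big)\in\mathbb F_q^s.$$

A root has a single, empty cell. The *true cell* is $\gamma^*(v):=\gamma(v,\alpha^*(v))$. It satisfies

$$\gamma^*(vj)=\big(\gamma^*(v),P_{\alpha^*(v)}(j)\big).\tag{3.4}$$

**Variables.** For every node $v$ and every $\gamma\in\mathbb F_q^{s(v)}$ we introduce a variable $u_{v,\gamma}$ and variables $w_{v,\gamma,t,t'}$, $t,t'\in\mathbb F_r$. There is one more variable $z$. The total is

$$1+\ell(1+r^2)\sum_{s=0}^\tau q^{2s}\le4\ell q^{2\tau}r^2\le n.$$

We add unused variables to obtain $x\in\mathbb R^n$. Define the linear functions

$$U(v,\alpha):=u_{v,\gamma(v,\alpha)},\qquad V(v,\alpha):=\frac1r\sum_{t\in\mathbb F_r}w_{v,\gamma(v,\alpha),t,Q_\alpha(t)}.$$

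One may think of $U$ as the mass in the cell of $\alpha$, and of $V$ as the part of it that belongs to $\alpha$.

**Inequalities.** We impose the following for all nodes and all addresses at them:

$$0\le x_i\le1\quad(i=1,\dots,n),\qquad V(v_1,(a_1))\ge1,\tag{3.5}$$

$$V(v,\alpha)\le U(v,\alpha),\tag{3.6}$$

$$\sum_{j\in\mathbb F_q}\Big[u_{vj,(\gamma(v,\alpha),P_\alpha(j))}-V(v,\alpha)\Big]\le D\,[U(v,\alpha)-V(v,\alpha)]\qquad(v\text{ not a leaf}),\tag{3.7}$$

$$V(v_{k+1},N_k(\alpha))\ge V(v_k,\alpha)-\lambda\,[U(v_k,\alpha)-V(v_k,\alpha)]\qquad(1\le k\le p).\tag{3.8}$$

For $k=p$, the left side of (3.8) means $z$ if $\chi(f_p(\alpha_\tau))=1$, and $1-z$ otherwise.

Inequality (3.8) passes mass along the chain, with a loss proportional to the foreign mass $U-V$ in the current cell. Inequality (3.7) says that foreign mass can follow $\alpha$ into only $D$ of the $q$ children.

Multiplying (3.5)–(3.8) by $r^2$ gives an integer system $Tx\le h$. By (3.2),

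$$\|T_i\|_1\le4qr^2\le n,\qquad|h_i|\le n,\qquad K\le3pB^{\tau+1}+2n+1.\tag{3.9}$$

Only the rows (3.8) with index $k$ depend on $f_k$. Processor 2 receives the rows (3.8) with $k$ odd, and processor 1 receives all other rows.

### 3.2 Feasibility of the System

**Lemma 3.1** *The system $Tx\le h$ has a solution $x^*\in\{0,1\}^n$ with $z=\chi^*$.*

**Proof.** Set $z=\chi^*$. For each $v$ set

$$u_{v,\gamma^*(v)}=1,\qquad w_{v,\gamma^*(v),t,Q_{\alpha^*(v)}(t)}=1\quad(t\in\mathbb F_r).$$

Set all other variables to zero. Then (3.5) holds, and the left side of (3.8) is always nonnegative. We check (3.6)–(3.8) for a pair $(v,\alpha)$ in three cases.

(i) Suppose $\alpha=\alpha^*(v)$. Then $U=V=1$. By (3.4), every term on the left of (3.7) vanishes. By (3.3) and the choice of $z$, the left side of (3.8) is 1. All three inequalities hold with equality.

(ii) Suppose $\gamma(v,\alpha)\ne\gamma^*(v)$. Then $U=V=0$. By (3.4), none of the child cells in (3.7) is a true cell. So both sides of (3.6) and (3.7) vanish, as does the right side of (3.8).

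(iii) Suppose $\gamma(v,\alpha)=\gamma^*(v)$ and $\alpha\ne\alpha^*(v)$. Then $U=1$. The value $V$ is the fraction of points at which $Q_\alpha$ and $Q_{\alpha^*(v)}$ agree, so $0\le V\le D/r\le1/2$. This gives (3.6). At most $D$ indices $j$ satisfy $P_\alpha(j)=P_{\alpha^*(v)}(j)$. The left side of (3.7) is therefore at most $D-qV\le D(1-V)$. Finally, the right side of (3.8) is at most $D/r-\lambda/2=0$. ∎

### 3.3 Stability under Small Violations

**Lemma 3.2** *Let $\sigma\ge0$, and let $x\in\mathbb R^n$ satisfy $T_ix\le h_i+\sigma$ for all $i$. Put $\beta:=3\cdot2^\ell q^\tau\sigma$. Then $z\ge1-\beta$ if $\chi^*=1$, and $z\le\beta$ if $\chi^*=0$.*

**Proof.** Each of (3.5)–(3.8) is violated by at most $\sigma/r^2\le\lambda\sigma\le\sigma$. Let $U_v$ and $V_v$ be the values at $x$ of $U(v,\alpha^*(v))$ and $V(v,\alpha^*(v))$. Let $V_{v_{p+1}}$ denote $z$ if $\chi^*=1$, and $1-z$ otherwise. We must show that $1-V_{v_{p+1}}\le\beta$.

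Define

$$\psi_v:=U_v-V_v+\sigma,$$

and let $\Psi_v$ be the sum of $\psi$ over the subtree of $v$, including $v$. By (3.6), $\psi_v\ge0$. By (3.3) and (3.8),

$$V_{v_k}-V_{v_{k+1}}\le\lambda\psi_{v_k}.\tag{3.10}$$

All nodes listed between $v$ and its child $vj$ lie in the subtree of $v$. Summing (3.10) therefore gives $V_v-V_{vj}\le\lambda\Psi_v$. By (3.4) and (3.7), we also have $\sum_j(U_{vj}-V_v)\le D\psi_v$. Hence

$$\sum_j\psi_{vj}=\sum_j(U_{vj}-V_v)+\sum_j(V_v-V_{vj})+q\sigma\le D\psi_v+q\lambda\Psi_v+q\sigma.\tag{3.11}$$

We claim that a node $v$ of height $t$ satisfies

$$\Psi_v\le(4D)^t(\psi_v+q^t\sigma).\tag{3.12}$$

This is clear for $t=0$. For $t\ge1$ put $A:=(4D)^{t-1}$. By induction and (3.11),

$$\Psi_v\le\psi_v+A\Big(\sum_j\psi_{vj}+q^t\sigma\Big)\le(1+AD)\psi_v+Aq\lambda\Psi_v+2Aq^t\sigma.$$

By (3.2), $Aq\lambda\le1/2$. Thus

$$\Psi_v\le2(1+AD)\psi_v+4Aq^t\sigma\le4DA(\psi_v+q^t\sigma),$$

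which proves (3.12).

Now let $v$ be the root of the $i$th tree and put $g_i:=1-V_v$. Also put $g_{\ell+1}:=1-V_{v_{p+1}}$. By (3.5), $g_1\le\sigma$ and $\psi_v\le g_i+2\sigma$. Sum (3.10) over the $i$th tree and apply (3.12). Since $\lambda(4D)^\tau\le1$ and $q^\tau\ge2$, we get

$$g_{i+1}\le g_i+\lambda\Psi_v\le g_i+\psi_v+q^\tau\sigma\le2g_i+2q^\tau\sigma.$$

So $g_{i+1}+2q^\tau\sigma\le2(g_i+2q^\tau\sigma)$. It follows that $g_{\ell+1}\le2^\ell(\sigma+2q^\tau\sigma)\le\beta$. ∎

An error thus at most doubles across an entire tree. Each tree carries at least $q^\tau$ pointers, and for fixed $D$ and $\tau$ it uses only $O(q^{2\tau+2})$ variables.

## 4. The Iteration Bounds

**Theorem 4.1** *Let $0<\delta<1/2$ and $C\ge1$. There is a constant $C'$ such that the following holds for all sufficiently large $n$ and all $\epsilon\in[2^{-n},n^{-C'}]$. There is a family of problems (2.1), with a fixed division of the scenarios, in which*

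- *$K\le n^{C'}$;*
- *the entries of $T$ and $h$ are integers of absolute value at most $n$;*
- *the optimal value is zero and is attained in $\{0,1\}^n$.*

*Every decomposition method with message length $S\le n^C$ that finds an $\epsilon$-optimal solution of each member with probability at least $2/3$ takes at least*

$$n^{-\delta}\sqrt{n\ln(1/\epsilon)}$$

*iterations.*

In the next theorem each inequality of a linear program plays the role of a scenario. Call a linear program in $n$ variables *well conditioned* if

- its data are integers of absolute value at most $2n^2$;
- its objective is one coordinate;
- its feasible set lies in $[-1,2]^n$ and contains a ball of radius $n^{-2}$.

**Theorem 4.2** *Let $0<\delta<1/2$ and $C\ge1$. Consider decomposition methods with message length $S\le n^C$ that estimate the optimal value of a well conditioned linear program within $1/4$, with probability at least $2/3$. For all sufficiently large $n$, their worst-case number of iterations is at least*

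*(i) $n^{1/2-\delta}$, on programs with $n^{O(C/\delta)}$ inequalities;*

*(ii) $\sqrt n\,\exp\big(-O(\sqrt{\ln n\,\ln\ln n})\big)$, on programs with $n^{O(C\sqrt{\ln n})}$ inequalities.*

*The same bounds hold for the number of passes of a streaming algorithm with $n^C$ bits of memory.*

In particular, no method whose messages are polynomial in $n$, $\ln K$ and $\ln(1/\epsilon)$ solves all well conditioned linear programs in $n^{1/2-\delta}\operatorname{polylog}(K/\epsilon)$ iterations.

The exponent in Theorem 4.1 is attained in the same model. The following upper bound is a routine consequence of the universal barrier of Nesterov and Nemirovskii [15]. We include it to account for the message length in bits.

**Theorem 4.3** *Write $\eta=\phi_1+\phi_2$, where processor $j$ knows the convex function $\phi_j$. Suppose $|\phi_j|\le M$ on $[0,1]^n$ for a known $M$, and let $0<\epsilon\le M/2$. Then a deterministic decomposition method finds an $\epsilon$-optimal solution in $R=O(\sqrt n\ln(nM/\epsilon))$ iterations, with message length $O(n^2R)$.*

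The problems of Theorem 4.1 satisfy this hypothesis with $M=2n^2$. At inverse polynomial accuracy, the lower and upper bounds are therefore $n^{1/2-\delta}$ and $O(\sqrt n\ln n)$.

## 5. Complexity Analysis for the Lower and Upper Bounds

The first lemma is the pointer chasing bound of Nisan and Wigderson [16], in the form we need. We give its proof for completeness.

**Lemma 5.1** *Suppose*

$$B>18p^3(S+\ln B).\tag{5.1}$$

*Consider a method with message length $S$ and $R$ iterations, run on the rows of Section 3.1. If processor 1 can determine $\chi^*$ with probability at least $2/3$ for every choice of $f_1,\dots,f_p$, then $R\ge(p-1)/2$.*

**Proof.** Suppose instead that $2R+1\le p-1$. Choose all values $f_k(a)$ independently and uniformly. Fix the random bits of the method so that its success probability remains at least $2/3$.

Give processor 1 the functions $f_k$ with $k$ even, and processor 2 those with $k$ odd. Each can then construct its rows. Let processor 1 send its answer as one extra message, and add dummy messages to obtain $M_1,\dots,M_{p-1}$. The sender of $M_k$ holds $f_{k+1}$ but not $f_k$.

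Let $Z_0$ be constant and let $Z_k:=(Z_{k-1},M_k,a_{k+1})$. Given $Z_{k-1}$, the message $M_k$ depends only on the input of its sender, and $a_{k+1}=f_k(a_k)$ depends only on the other input. By induction, the two inputs are independent given $Z_{k-1}$, and also given $(Z_{k-1},M_k)$.

Let $\theta_k$ be the expected total variation distance between the law of $a_{k+1}$ given $Z_{k-1}$ and the uniform law. Then $\theta_1=0$. Let $\Delta_a\in[0,1]$ be the distance between the law of $f_{k+1}(a)$ given $(Z_{k-1},M_k)$ and the uniform law. Conditional independence gives

$$\theta_{k+1}=\mathbb E\sum_{a\in\mathcal L}\Pr(a_{k+1}=a\mid Z_{k-1})\,\Delta_a\le\theta_k+\frac1B\sum_{a\in\mathcal L}\mathbb E\Delta_a.$$

Since the values $f_{k+1}(a)$ are independent,

$$\sum_aI\big(f_{k+1}(a);Z_{k-1},M_k\big)\le H(Z_{k-1},M_k)\le p(S+\ln B).$$

The inequalities of Pinsker and Jensen now give

$$\theta_{k+1}\le\theta_k+\sqrt{\frac{p(S+\ln B)}{2B}}.$$

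By (5.1), $\theta_p<1/6$. The answer is a function of $Z_{p-1}$, and $\chi$ is balanced. So the answer equals $\chi(a_{p+1})$ with probability at most $1/2+\theta_p<2/3$, a contradiction. ∎

In each application below we first choose $q\le n$, and then take the least $b$ with $q^b\ge n^{C+4}$. Thus $n^{C+4}\le B\le n^{C+5}$. Since $p\le n$ and $S\le n^C$, condition (5.1) holds for large $n$. By (3.9),

$$K\le n^{C_1},\qquad C_1:=(C+5)(\tau+1)+2.\tag{5.2}$$

We also use $q^\tau\le\sqrt n$, which follows from (3.1).

### 5.1 Complexity of the Two-Stage Quadratic Program

Put $\tau:=\lceil3/\delta\rceil$, $C':=2C_1+5$, and

$$\ell:=\min\big\{\lfloor\tfrac14\log_2(1/\epsilon)\rfloor,\ \lfloor n^{1-\delta}\rfloor\big\}.$$

For large $n$ and $2^{-n}\le\epsilon\le n^{-C'}$, we have $\ell\ge\frac18n^{-\delta}\ln(1/\epsilon)$.

Let $q$ be the largest power of two with $\ell q^{2\tau+3}\le n$. Then

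$$q>\tfrac12(n/\ell)^{1/(2\tau+3)}\ge\tfrac12n^{\delta/(2\tau+3)}.$$

Hence $b$ and $D:=b(\tau+1)$ are bounded in terms of $C$ and $\delta$. For large $n$ we have $q\ge16(4D)^{2\tau+2}$, so (3.1) holds. Moreover,

$$\frac{\tau}{2\tau+3}=\frac12-\frac3{4\tau+6}\ge\frac12-\frac\delta4,$$

and therefore

$$p\ge\ell q^\tau\ge2^{-\tau}\ell\,(n/\ell)^{\tau/(2\tau+3)}\ge2^{-\tau}n^{-\delta/4}\sqrt{n\ell}.\tag{5.3}$$

Form (2.1) from the system of Section 3.1. The listed properties of the family follow from (3.9), (5.2) and Lemma 3.1.

An $\epsilon$-optimal point violates each row by at most

$$\sigma:=\sqrt{2K\epsilon}=\big(\sqrt{2K}\,\epsilon^{1/4}\big)\,\epsilon^{1/4}\le\sqrt2\,n^{-5/4}\,2^{-\ell}\le2^{-\ell}/n.$$

In Lemma 3.2 this gives $\beta\le3/\sqrt n<1/2$. Processor 1 thus recovers $\chi^*$ by comparing $z$ with $1/2$.

By Lemma 5.1 the method takes at least $(p-1)/2$ iterations. By (5.3),

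$$p\ge2^{-\tau-2}\,n^{-3\delta/4}\sqrt{n\ln(1/\epsilon)}.$$

For large $n$ this proves Theorem 4.1. ∎

### 5.2 Complexity of the Linear Program

Take $\ell=1$ and consider

$$\min\{z:\ nT_ix\le nh_i+1,\ \ i=1,\dots,K\}.\tag{5.4}$$

By (3.5), the feasible set lies in $[-1,2]^n$. By (3.9), it contains every $x$ with $\|x-x^*\|_\infty\le n^{-2}$, and the data are at most $2n^2$ in absolute value. So (5.4) is well conditioned.

If $\chi^*=0$, the optimal value is at most zero by Lemma 3.1. If $\chi^*=1$, Lemma 3.2 with $\sigma=1/n$ shows that it is at least $1-6/\sqrt n$, which exceeds $2/3$ for large $n$. An estimate within $1/4$ therefore determines $\chi^*$, and requires $(p-1)/2$ iterations.

For part (i), choose $\tau,q,b,D$ as in Section 5.1, with $\ell=1$. Then (5.3) gives $p\ge2^{-\tau}n^{1/2-\delta/4}$, and (5.2) gives $K\le n^{O(C/\delta)}$.

For part (ii), put

$$\Lambda:=\sqrt{\ln n\,\ln\ln n},\qquad\tau:=\lceil(\ln n)/\Lambda\rceil,\qquad D:=\lceil\ln^2n\rceil,\qquad\Theta:=16(4D)^{2\tau+2}.$$

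Then $\Theta=e^{O(\Lambda)}$. Let $q$ be the largest power of two with $\Theta q^{2\tau+2}\le n$, so that $\ln q=(\frac12+o(1))\Lambda$. For fixed $C$ we have $b(\tau+1)=O(\ln n)$. Thus (3.1) holds for large $n$.

Maximality of $q$ gives $(2q)^{\tau+1}>\sqrt{n/\Theta}$. Hence

$$p\ge q^\tau\ge\frac{\sqrt{n/\Theta}}{2^{\tau+1}q}=\sqrt n\,e^{-O(\Lambda)}.$$

The bound on $K$ follows from (5.2), and the streaming statement follows from the simulation in Section 2. This proves Theorem 4.2. ∎

### 5.3 Complexity of the Universal Barrier Method

Scale the problem so that $M=1$. By [15, Theorem 2.5.1], every bounded open convex set in $\mathbb R^N$ has a self-concordant barrier with parameter $O(N)$. Processor $j$ chooses such a barrier $F_j$ for

$$\{(x,t_j):\ x\in(0,1)^n,\ \phi_j(x)<t_j<3\}.$$

We minimize $t_1+t_2$ using $F:=F_1+F_2$, a barrier in $y=(x,t_1,t_2)$ with parameter $\nu=O(n)$. Its domain has diameter at most $\Delta:=\sqrt{n+32}$. It contains the open ball of radius $1/2$ about $y^0:=(\frac12,\dots,\frac12,2,2)$.

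Write $\|\cdot\|_y$ for the norm defined by $\nabla^2F(y)$, and $\|\cdot\|_y^*$ for its dual. The standard estimates in [14, Sections 4.1–4.2] give

$$\nabla^2F(y)\succeq\Delta^{-2}I,\qquad\nabla^2F(y^0)\preceq O(\nu^2)I,\qquad\|\nabla F(y)\|_y^*\le\sqrt\nu.\tag{5.5}$$

In each iteration the processors exchange the gradients and Hessians of the $F_j$, rounded to a sufficiently small inverse polynomial in $n$. Both then perform the same update. They maintain a vector $g$ with

$$\|\nabla F(y)+g\|_y^*\le1/10.$$

Initially $y=y^0$, and $g$ is minus the rounded gradient.

Suppose $g$ is changed by at most $1/10$ in the dual norm. The Newton step $d^N$ for $F(y)+g^Ty$ then has norm at most $1/5$. By the first bound in (5.5), the step $d$ computed from rounded data satisfies $\|d-d^N\|_y\le1/100$. Self-concordance gives

$$\|\nabla F(y+d)+g\|_{y+d}^*\le\frac1{1-\|d\|_y}\left(\frac{\|d\|_y^2}{1-\|d\|_y}+\frac1{100}\right)<\frac1{10},$$

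so the invariant is restored.

By (5.5), multiplying $g$ by $1\pm1/(20\sqrt\nu)$ is an allowed change. We first shrink $g$ until $\|g\|_2\le1/(20\Delta)$. We next replace it by the multiple $\theta(0,\dots,0,1,1)$, $\theta>0$, of norm $1/(20\Delta)$; this is also allowed. Finally we increase $\theta$ to $2\nu/\epsilon$. The objective gap is then at most $2\nu/\theta\le\epsilon$ [14, Theorem 4.2.7]. The total number of steps is $R=O(\sqrt n\ln(n/\epsilon))$.

Each step has local norm at most $0.21$, so it increases the Hessian by a factor of at most 2. All transmitted entries are therefore bounded by $2^Rn^{O(1)}$ and need $O(R)$ bits. This proves Theorem 4.3. ∎

## 6. Concluding Remarks

With polynomial-size messages, the worst-case iteration count of decomposition at inverse polynomial accuracy has exponent $1/2$ in the first stage dimension. The obstruction is already present when every second stage problem has two variables and a closed form solution.

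Three questions remain open.

1. Our bounds differ in their dependence on accuracy: $\sqrt{\ln(1/\epsilon)}$ below and $\ln(1/\epsilon)$ above. At $\epsilon=2^{-n}$ the lower bound is of order $n^{1-\delta}$, close to the $O(n\ln K)$ rounds in which Clarkson's method [6] solves these systems exactly. The intermediate range is unresolved.
2. Our $K$ is a large power of $n$. The results do not exclude an iteration bound of $K^{1/2-\delta}$, and they do not address the case in which $K$ is comparable to $n$.
3. The division of the scenarios is part of the hard instance. We have not treated a random division, which is the natural one for sample average approximations.
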